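# Quantifying the Score Function Singularity That Survives Normal Noise on Manifold Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Niso-DM method of Liu, Zhang and Li weakens the score singularity of manifold data by adding Gaussian noise of a fixed amplitude $c$ in the normal spaces. We ask how much singularity remains when the isotropic noise level $\sigma$ tends to zero. On every closed smooth submanifold the mean-square score still diverges, because the normal spaces focus on caustics. Exactly two rates occur, in every dimension and codimension: $\sigma^{-1}$ if the submanifold is taut, and $\sigma^{-3/2}$ otherwise. Optimizing $c$ reduces the mean-square score to order $\log(1/\sigma)$ and no further. We find the leading constant and a sharp threshold for $c$ on all taut submanifolds, and on the others when the reach is determined by folds. On triangular meshes the best order for small amplitudes is $\sigma^{-1}$. The main geometric tool is a third-derivative estimate for taut submanifolds that stays uniform where principal curvatures collide.

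## 1 Introduction

A diffusion model learns the score of a noisy version of the data [1]. For data on a submanifold, the mean square of this score grows like $\sigma^{-2}$ as the noise level $\sigma$ decreases [2, 3].

When the manifold is known, one remedy is to spread the data in the normal directions and project the generated samples back. Horvat and Pfister [4] proposed this for normalizing flows. Liu, Zhang and Li [5] built it into diffusion models as Niso-DM, and Keegan and Ruthotto [6] studied the same Gaussian perturbation. The analysis in [5] is pointwise near the manifold and uses a normal amplitude $\sigma^\alpha$. The implementation keeps the amplitude equal to a constant $c$, on the understanding that $c$ then controls the singularity. Bounded scores are likewise listed among the benefits in [6].

This picture is correct for an affine subspace. On a curved manifold, however, neighbouring normal spaces meet at focal points, and Gaussian noise always reaches them.

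**Our work.** We determine the size of the exact Niso-DM score in the mean-square norm used for training. Our contributions are the following.

- For fixed $c$, the mean-square score has order $\sigma^{-1}$ or $\sigma^{-3/2}$. Degenerate caustics produce no other exponent and no logarithm. The slower rate characterizes taut submanifolds (Theorem 3.1).
- Its infimum over $c$ has order $\log(1/\sigma)$. Under a condition on the reach, we locate the optimal amplitude and show that exceeding it by a fixed factor causes polynomial growth (Theorem 4.1).
- On meshes, we determine the order jointly in $c$ and $\sigma$ (Proposition 5.1).

## 2 Backgrounds and preliminaries

### 2.1 Diffusion models with normal noise

Let $\mathcal M\subset\mathbb R^n$ be a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge1$ and codimension $m=n-d\ge1$. Let $p_0$ be a positive $C^1$ probability density on $\mathcal M$. Niso-DM perturbs $x\sim p_0$ to
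$$
\tilde x=x+\sigma\epsilon_1+c\,N(x)\epsilon_2,
$$
where $\epsilon_1\sim\mathcal N(0,I_n)$ and $\epsilon_2\sim\mathcal N(0,I_m)$ are independent of each other and of $x$. The columns of $N(x)$ form an orthonormal basis of the normal space.

Write $\mu_c$ for the law of $x+cN(x)\epsilon_2$ and $\gamma_\sigma=\mathcal N(0,\sigma^2I_n)$. Then $\tilde x$ has density $p_{\sigma,c}=\mu_c*\gamma_\sigma$. We study the **score energy**
$$
\mathcal E(\sigma,c)=\mathbb E\,|\nabla\log p_{\sigma,c}(\tilde x)|^2 .
$$
This is the Fisher information of $p_{\sigma,c}$. It is also the amount by which the optimal network lowers the denoising loss relative to the zero network. We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants.

### 2.2 Focal geometry and notation

For a normal vector $v$ at $x$, let $A_v$ be the shape operator. Let $T_v=\langle\nabla\mathrm{II},v\rangle$, where $\mathrm{II}$ is the second fundamental form. By the Codazzi equation, $T_v$ is a symmetric trilinear form. The **focal radius** is $\rho=1/\max_{|v|=1}\|A_v\|$. The reach $\tau$ satisfies $0<\tau\le\rho<\infty$.

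On the normal bundle, put
$$
F(x,v)=x+v,\qquad H=I-A_v,\qquad J=\det H,\qquad R=(\operatorname{tr}H^{-2})^{1/2},
$$
with $R=\infty$ where $J=0$. In the horizontal and vertical splitting given by the normal connection, $dF=H\oplus I$. The measure $\mu_c$ is the image under $F$ of
$$
w_c\,dx\,dv,\qquad w_c(x,v)=p_0(x)(2\pi c^2)^{-m/2}e^{-|v|^2/2c^2}.
$$

We call $(x,v)$ a **fold vector** if $\ker H=\mathbb Re$ is a line and $T_v(e,e,e)\ne0$. The manifold is **taut** if every Morse function of the form $|\cdot-y|^2$ on $\mathcal M$ has exactly $\dim H_k(\mathcal M;\mathbb Z_2)$ critical points of index $k$, for every $k$.

Let $\mathcal G$ be the open dense set of unit normals $\nu$ near which the number of distinct eigenvalues of $A_\nu$ is constant. We use the following result.

**Theorem 2.1** (Wiesendorf [7, Theorem A and Corollary 1.1]). *$\mathcal M$ is taut if and only if, on $\mathcal G$, each eigenvalue of $A_\nu$ has zero derivative along the horizontal lifts of its own eigenvectors. In that case $\mathcal M$ is real analytic.*

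On $\mathcal G$ we have $T_\nu(u,e,e')=d\lambda(u)\langle e,e'\rangle$ for all tangent $u$ and all $e,e'$ in the eigenspace of $\lambda$. By symmetry of $T_\nu$, the condition is automatic for multiple eigenvalues. By density of $\mathcal G$, tautness is therefore equivalent to
$$
T_\nu(e,e,e)=0\quad\text{whenever } e \text{ spans a simple eigenspace of } A_\nu. \tag{D}
$$
If (D) fails, the offending eigenvalue has nonzero derivative, so it takes nonzero values nearby. Thus every non-taut manifold has fold vectors. Throughout, we set
$$
\theta=1\ \text{ if $\mathcal M$ is taut},\qquad \theta=\tfrac12\ \text{ otherwise}.
$$

## 3 Residual singularity of score functions

The mass of $\mu_c$ within distance $\sigma$ of a regular piece of caustic turns out to have order $\sigma^\theta$. A score of size $1/\sigma$ on that mass contributes $\sigma^{\theta-2}$ to the energy. The next theorem shows that this is the order of the whole energy. Its proof is in Appendix A.

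**Theorem 3.1.**

1. *For every $c_0>0$ and $0<r<\rho$, there is a constant $C$ such that, for $0<c\le c_0$ and $0<\sigma\le1$,*
$$
\sqrt{\mathcal E(\sigma,c)}\le\frac{\sqrt m}{c}+C+C\sqrt{e^{-r^2/2c^2}\sigma^{\theta-2}}. \tag{1}
$$
2. *For every fixed $c>0$, as $\sigma\to0$,*
$$
\mathcal E(\sigma,c)\asymp
\begin{cases}\sigma^{-1}&\text{if $\mathcal M$ is taut},\\ \sigma^{-3/2}&\text{otherwise.}\end{cases}
$$
*In particular, $\mu_c$ has infinite Fisher information.*

No genericity is assumed. Caustics may be degenerate, overlap one another, or cross $\mathcal M$.

The delicate part is the upper bound in the taut case. Let $h_i$ be the eigenvalues of $H$, and let $T_{ijk}$ be the components of $T_v$ in an orthonormal eigenbasis. Each local branch of $\mu_c$ has density $w_c/|J|$, whose score contains the terms $\sum_iT_{iij}/(h_ih_j)$. Condition (D) removes the term $i=j$. The other terms could still have size $R^2$ when two principal curvatures approach each other. The following estimate, proved in Appendix B, excludes this.

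**Theorem 3.2.** *If $\mathcal M$ is taut, there is a constant $C$ such that, wherever $J\neq0$,*
$$
\Big|\sum_i\frac{T_{iij}}{h_ih_j}\Big|\le CR,\qquad
\Big|\frac{T_{ijk}}{h_ih_jh_k}\Big|\le CR^2 \tag{2}
$$
*for all values of the free indices.*

## 4 Methods

### 4.1 Tune the amplitude to the terminal noise level

Increasing $c$ lowers the term $m/c^2$ but sends more mass to the caustics. The two effects balance near
$$
c_\sigma=\frac{\rho}{\sqrt{(4-2\theta)\log(1/\sigma)}}.
$$
We call $\mathcal M$ **unobstructed** if it is taut, or if its reach equals the infimum of the lengths of its fold vectors. The next theorem is proved in Appendix C.

**Theorem 4.1.** *Fix $c_0>0$ and let $\sigma\to0$.*

1. *If $\sigma/c\to0$ and $\limsup c/c_\sigma<1$, then $\mathcal E(\sigma,c)\sim m/c^2$. Moreover,*
$$
\inf_{0<c\le c_0}\mathcal E(\sigma,c)\asymp\log(1/\sigma).
$$
2. *Suppose $\mathcal M$ is unobstructed. For every fixed $s>1$,*
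$$
\mathcal E(\sigma,sc_\sigma)=\sigma^{-(2-\theta)(1-s^{-2})+o(1)},
$$
*and*
$$
\inf_{0<c\le c_0}\mathcal E(\sigma,c)\sim\frac{m}{\rho^2}\log\frac1\sigma\times
\begin{cases}2&\text{if $\mathcal M$ is taut},\\3&\text{otherwise.}\end{cases}
$$

For $c=\sigma^\alpha$ with $0<\alpha<1$, the first claim gives $\mathcal E\sim m\sigma^{-2\alpha}$. This is a global mean-square counterpart of [5, Theorem 4.1].

### 4.2 Truncate the normal noise

Keeping the noise inside the reach makes projection exact, as in [4]. It also removes the divergence.

**Proposition 4.2.** *Replace the Gaussian normal noise by a radial density $\chi^2$, where $\chi$ is smooth and compactly supported in $\{|v|<\tau\}$. Then the score energy is bounded uniformly in $\sigma>0$.*

Indeed, $H^{-1}$ is bounded on the support of $\chi$, so inequality (6) in Appendix A, with $w=p_0$, gives finite Fisher information. Convolution does not increase it.

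## 5 Examples

### 5.1 Circles and ellipses

A circle of radius $b$ is taut. Its energy has order $\sigma^{-1}$ for fixed $c$, and its optimal energy is asymptotic to $2b^{-2}\log(1/\sigma)$.

An ellipse with semi-axes $a>b$ has $\tau=\rho=b^2/a$. All its focal vectors are fold vectors except those at the four vertices, so it is unobstructed. The two quantities become $\sigma^{-3/2}$ and $3a^2b^{-4}\log(1/\sigma)$, however small the eccentricity.

### 5.2 The special orthogonal group

Consider $\mathrm{SO}(10)\subset\mathbb R^{100}$, for which $m=55$. Transposition preserves the group, fixes the normal space at the identity, and negates the tangent space. Hence $T=0$ there, and everywhere by homogeneity, so (D) holds.

For a skew matrix $K$ of unit Frobenius norm, $\mathrm{II}(K,K)=K^2$. The nonzero singular values of $K$ come in pairs, so the maximum of $|K^2|$ is $1/\sqrt2$ and $\rho=\sqrt2$. The energy therefore has order $\sigma^{-1}$ for fixed $c$, and its infimum is asymptotic to $55\log(1/\sigma)$.

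The value $c=0.01$ used in [5] gives $e^{-\rho^2/2c^2}=e^{-10^4}$. The divergence is thus compatible with the stability observed in that experiment.

### 5.3 Mesh data

On a mesh, the normal noise creates jumps in density next to the surface itself, and no exponentially small factor appears. The following result is proved in Appendix D.

**Proposition 5.1.** *Let $\mathcal M\subset\mathbb R^3$ be a closed embedded triangular mesh, and let $p_0$ be positive and $C^1$ on each closed face. There is $c_0>0$ such that, uniformly for $0\le c\le c_0$ and $0<\sigma\le c_0$,*
$$
\mathcal E(\sigma,c)\asymp(c+\sigma)^{-2}+\sigma^{-1}.
$$

In this range, raising $c$ beyond $\sqrt\sigma$ gains at most a constant factor.

## 6 Related work

**Singularity of score functions.** The divergence under isotropic noise is analyzed in [2, 3, 5], and through Fisher information in [8]. Brosse and Dalalyan [9] describe boundary layers of Gaussian-smoothed measures near boundaries and corners. The projection caustics of [10] are sets where the nearest point is not unique. That analysis concerns isotropic noise and excludes focal degeneracy, which is the source of the singularity here.

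**Noise along the normal direction.** Horvat and Pfister [4] assume that the supports of the normal noise do not overlap, up to null sets. Keegan and Ruthotto [6] allow Gaussian tails and bound the total variation error of projection in terms of the reach. To our knowledge, the growth of the score energy for this perturbation had not been determined.

**Caustics and taut submanifolds.** The inverse-square-root intensity at a fold is classical in optics [11]. Pinkall [12] proved that taut submanifolds satisfy the Dupin condition, and Ozawa [13] proved that their distance functions are Morse–Bott. The converses used here are due to Wiesendorf [7]. Theorem 3.2 supplements the Morse–Bott property with a bound that is uniform near the focal set. Its proof adapts the split-or-divide induction used for analytic families of symmetric matrices, going back to Rellich [14], to families of functions.

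## 7 Limitations and future work

Our results concern the exact score and give no bound on the error of a trained network. The constants depend on $\mathcal M$ and $p_0$, and in high codimension the logarithmic asymptotics may require very small $\sigma$. For obstructed manifolds, we determine the order of the optimal energy but not its constant. Theorem 2.1 comes from a recent preprint. For analytic $\mathcal M$, with "taut" read as (D), Theorems 3.1 and 3.2 do not depend on it.

## 8 Conclusion

Gaussian normal noise moves the score singularity from a closed smooth manifold to its caustics. The remaining energy has one of two orders, and tautness decides between them. Tuning the amplitude leaves a logarithmic divergence, while truncation inside the reach removes it.

## A Proof of Theorem 3.1

**Preparation.** For a finite measure $\mu$ on $\mathbb R^n$, define
$$
\mathcal I(\mu)=\sup_{V\in C_c^\infty(\mathbb R^n;\mathbb R^n)}\int\big(2\operatorname{div}V-|V|^2\big)\,d\mu. \tag{3}
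$$
For a smooth positive density $p$, this equals $\int|\nabla p|^2/p$. The definition gives
$$
\mathcal I(\mu+\mu')\le\mathcal I(\mu)+\mathcal I(\mu'),\qquad
\mathcal I(\mu*\gamma_\sigma)\le\min\{\mathcal I(\mu),\ n\sigma^{-2}\mu(\mathbb R^n)\}. \tag{4}
$$
Since $\|\sqrt p(\cdot+h)-\sqrt p\|_2\le|h|\,\|\nabla\sqrt p\|_2$, every Borel set $U$ satisfies
$$
\sqrt{p(U)}\le\sqrt{p(U+h)}+\tfrac12|h|\sqrt{\mathcal I(p)}. \tag{5}
$$

For a function $g$ on the normal bundle, let $\mathcal Dg=H^{-1}\nabla^{\rm hor}g+\nabla^{\rm ver}g$. Where $J\neq0$,
$$
(\operatorname{div}V)\circ F=|J|^{-1}\operatorname{div}\big(|J|\,dF^{-1}(V\circ F)\big).
$$
Let $w>0$ be $C^1$, and let $\chi$ be smooth with support in $\{J\ne0\}$. Since $F$ is proper, we may integrate by parts in (3). Completing the square gives
$$
\mathcal I\big(F_*(\chi^2w\,dx\,dv)\big)\le\int\big|\chi\,\mathcal D\log(w/|J|)+2\mathcal D\chi\big|^2w\,dx\,dv. \tag{6}
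$$
Injectivity of $F$ is not needed.

**Proof of the first claim.** The horizontal derivative of $H$ along $e$ is $-T_v(e,\cdot,\cdot)$, and its vertical derivative along $\eta$ is $-A_\eta$. The horizontal components of $\mathcal D\log|J|$ and $\mathcal D\log R$ are therefore
$$
-\sum_i\frac{T_{iij}}{h_ih_j}\qquad\text{and}\qquad R^{-2}\sum_i\frac{T_{iij}}{h_i^3h_j}.
$$
Both are $O(|v|R^2)$ in general, and $O(R)$ in the taut case by Theorem 3.2. The vertical components are $O(R)$. Hence
$$
|\mathcal D\log|J||+|\mathcal D\log R|+|\mathcal D\log p_0|\le CB,\qquad B:=(1+|v|)(1+R)^{1/\theta}. \tag{7}
$$

Choose $\delta\in(0,1/2)$ with $r<(1-\delta)\rho$, and let $L\ge L_0:=\sqrt d/\delta$. Fix a unit normal $\nu$. If $R(x,t\nu)>L$ with $t>0$, some eigenvalue $\lambda$ of $A_\nu$ satisfies $|1-t\lambda|<\sqrt d/L$. Such $t$ are at least $(1-\delta)\rho$, and they form a set of $dt/t$-measure at most $C/L$. On this range,
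$$
(1+t)^2(t/c)^me^{-t^2/2c^2}\le Ce^{-r^2/2c^2}\qquad(0<c\le c_0).
$$
Integration in polar coordinates yields
$$
\int_{\{R>L\}}(1+|v|)^2w_c\,dx\,dv\le CL^{-1}e^{-r^2/2c^2}. \tag{8}
$$

If $\sigma^{-\theta}<L_0$, then (1) follows from $\mathcal E\le n/\sigma^2$. Otherwise, let $\chi=\psi(\sigma^\theta R)$, where $\psi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[2,\infty]$. Split
$$
w_c=\chi^2w_c+(1-\chi^2)w_c.
$$
By (4) and (8), the second part contributes at most $Ce^{-r^2/2c^2}\sigma^{\theta-2}$ to the energy.

For the first part, (7) shows that the vector in (6) equals
$$
-\chi v/c^2+O(B)\,\mathbf 1_{\{R\le2\sigma^{-\theta}\}}.
$$
The first term has $L^2(w_c)$-norm at most $\sqrt m/c$. Summing (8) over dyadic values of $L$ gives
$$
\int_{\{R\le2\sigma^{-\theta}\}}B^2w_c\,dx\,dv\le C+Ce^{-r^2/2c^2}(\sigma^{-\theta})^{2/\theta-1}
=C+Ce^{-r^2/2c^2}\sigma^{\theta-2}.
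$$
The triangle inequality proves (1).

**Proof of the second claim.** Other branches of $\mu_c$ may cover a given caustic, so we need both lower and upper bounds on the nearby mass. We track the dependence on $c\le c_0$ for use in Appendix C. Write $S^t$ for the open $t$-neighbourhood of a set $S$.

*Step 1: a piece of caustic.* If $\mathcal M$ is not taut, let $z_0=(x_0,v_0)$ be a fold vector. If it is taut, let $v_0=\nu/\lambda$, where $\nu\in\mathcal G$ and $\lambda>0$ is an eigenvalue of $A_\nu$. Fix $r_1>|v_0|$. Also fix $r_2\geq0$ such that either $r_2=0$ or $r_2<\operatorname{dist}(F(z_0),\mathcal M)$.

Near $z_0$, the eigenvalue $h$ of $H$ that vanishes at $z_0$ is smooth and has nonzero radial derivative. Thus $\Sigma=\{h=0\}$ is a smooth hypersurface. Let $\Sigma_0$ be a small compact neighbourhood of $z_0$ in $\Sigma$, and put $S=F(\Sigma_0)$.

- In the non-taut case, $dh(e)=-T_v(e,e,e)\neq0$ for the unit kernel vector $e$. Hence $F|_\Sigma$ is an immersion, and $S$ lies in a submanifold of codimension $k=1$. Moving a distance $u$ from $\Sigma_0$ in the kernel direction changes $F$ by $O(u^2)$. So $F^{-1}(S^t)$ contains a layer of thickness comparable to $\sqrt t$.
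- In the taut case, $\ker dF$ is tangent to $\Sigma$ by Theorem 2.1. By the constant rank theorem, $S$ lies in a submanifold of codimension $k=1+\dim\ker dF\ge2$. Since $F$ is locally Lipschitz, $F^{-1}(S^t)$ contains a layer of thickness comparable to $t$.

In both cases $k-\theta\ge1/2$. For small enough $\Sigma_0$ and $t_1>0$, we have $\operatorname{dist}(S^{t_1},\mathcal M)\ge r_2$ and
$$
\mu_c(S^t)\ge K_-t^\theta\quad(t\le t_1),\qquad K_-:=C^{-1}e^{-r_1^2/2c^2}. \tag{9}
$$

*Step 2: averaging translations.* Finitely many Lipschitz graphs of dimension $n-k$ cover $S$. Hence, for $t\le u$, the set $S^t$ fills at most a fraction $C(t/u)^k$ of any ball of radius $u$. By Fubini's theorem, the average of $p(S^t+h)$ over $|h|<u$ is at most $C(t/u)^kp(S^{2u})$.

Apply (5) with $p=p_{\sigma,c}$, $t=2\sigma$ and $u=L\sigma$, where $L\ge2$. Since $p(S^{2\sigma})\ge\mathbb P(|\epsilon_1|<1)\,\mu_c(S^\sigma)$, we obtain
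$$
\sqrt{\mu_c(S^\sigma)}\le C\sqrt{L^{-k}\,\mathbb E\,\mu_c\big(S^{(2L+|\epsilon_1|)\sigma}\big)}+CL\sigma\sqrt{\mathcal E(\sigma,c)}. \tag{10}
$$

*Step 3: an upper bound on the mass.* Let $Q_\varepsilon=\sup_{t\ge\varepsilon}t^{-\theta}\mu_{c_0}(S^t)$, which is finite. Use (10) and (1) for $\varepsilon\le\sigma\le1$, and the trivial bound for $t\geq1$. This gives
$$
\sqrt{Q_\varepsilon}\le CL^{(\theta-k)/2}\sqrt{Q_\varepsilon}+CL.
$$
A large fixed $L$ bounds $Q_\varepsilon$ independently of $\varepsilon$. Thus $\mu_{c_0}(S^t)\le Ct^\theta$ for all $t$.

Every preimage of a point of $S^{t_1}$ has $|v|\ge r_2$. Comparing $w_c$ with $w_{c_0}$ there gives
$$
\mu_c(S^t)\le K_+t^\theta\quad(t\le t_1),\qquad K_+:=Cc^{-m}e^{-r_2^2/2c^2}\ge K_-. \tag{11}
$$

*Step 4: the lower bound.* Suppose $4L\sigma\le t_1$ and $\sigma^{2-\theta}\le K_-$. By (11) and Chebyshev's inequality, the expectation in (10) is at most
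$$
CK_+(L\sigma)^\theta+\mathbb P(\sigma|\epsilon_1|>t_1/2)\le CK_+(L\sigma)^\theta+C\sigma^2\le C'K_+(L\sigma)^\theta.
$$
Take $L=C_1(K_+/K_-)^2$ with $C_1$ large. Since $k-\theta\ge1/2$, the first term on the right of (10) is then at most $\frac12\sqrt{K_-\sigma^\theta}$. With (9), this proves
$$
\mathcal E(\sigma,c)\ge C^{-1}K_-\Big(\frac{K_-}{K_+}\Big)^4\sigma^{\theta-2}
\quad\text{if }\ \sigma^{2-\theta}\le K_-\ \text{ and }\ C\Big(\frac{K_+}{K_-}\Big)^2\sigma\le1. \tag{12}
$$
For fixed $c$, both conditions hold for small $\sigma$. Together with (1), this gives the stated orders. Finally, (4) gives $\mathcal I(\mu_c)=\infty$. ∎

## B Proof of Theorem 3.2

**Preparation.** A *fold* of a function $f$ is a critical point whose Hessian has a one-dimensional kernel $\mathbb Re$ with $f_{uuu}(e,e,e)\ne0$. This number is the third derivative of $f$ along any curve through the point with velocity $e$, so it does not depend on coordinates.

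Consider a real analytic germ $f(u;a,b,t)$ at the origin of $\mathbb R^l\times\mathbb R^d\times\mathbb R\times\mathbb R$, with $l\ge1$. Call it *admissible* if the following hold near the origin:

- (a) $f_u(0;0,b,t)=0$.
- (b) $f_{ua}(0)$ has rank $l$, and $f_{uub}(0)$ is positive definite.
- (c) For $t\ne0$, the function $f(\cdot\,;a,b,t)$ has no fold.
- (d) For $t\neq0$, the matrix $W(t)=f_{uu}(0;0,0,t)$ is invertible.

The entries of $W^{-1}$ are meromorphic, so $\|W(t)^{-1}\|\asymp|t|^{-q}$ for an integer $q\ge0$.

**Lemma B.1.** *For an admissible germ, there are analytic germs $U(a,t)$ and $Z(a,t)$ and an integer $\kappa\geq0$ such that $U(0,t)=0$, $Z(0,0)\ne0$, and*
$$
f_u\big(U(a,t);t^qa,0,t\big)=0,\qquad \det f_{uu}\big(U(a,t);t^qa,0,t\big)=t^\kappa Z(a,t). \tag{13}
$$

*Proof.* We use induction on $l+q$.

*Case 1: $W(0)$ is invertible.* Then $q=0$, and the implicit function theorem applies.

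*Case 2: $W(0)=0$.* We first show that $f(u;0,0,0)$ is constant. Suppose instead that its first nonconstant homogeneous term is $G$, of degree $k\ge3$. Choose linear coordinates in which $f_{uub}(0)=I$, and put
$$
f^r(u;a,b)=r^{-k}\big[f(ru;r^{k-1}a,r^{k-2}b,r^k)-f(0;r^{k-1}a,r^{k-2}b,r^k)\big].
$$
By (a), every monomial of $f$ that is linear in $u$ contains a factor from $a$. Comparing powers of $r$ shows that $f^r$ extends analytically to $r=0$, with
$$
f^0(u;a,b)=G(u)+u\cdot f_{ua}(0)a+\tfrac b2|u|^2.
$$

Let $u_0$ maximize $|G|$ on the unit sphere, and put $g=G(u_0)\ne0$. By homogeneity, $u_0$ is an eigenvector of $g^{-1}G_{uu}(u_0)$ with eigenvalue $k(k-1)$. By maximality, the eigenvalues on $u_0^\perp$ are at most $k$. The first eigenvalue is therefore simple. Moreover,
$$
G_{uuu}(u_0)(u_0,u_0,u_0)=k(k-1)(k-2)g\ne0.
$$
Take $b_0=-k(k-1)g$, and use (b) to choose $a_0$ with $f^0_u(u_0;a_0,b_0)=0$. Then $u_0$ is a fold of $f^0(\cdot\,;a_0,b_0)$.

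This fold persists. Let $\zeta(a,b,r)$ be the simple eigenvalue of $f^r_{uu}(u_0;a,b)$ near zero. At $r=0$ we have $\partial_a\zeta=0$ and $\partial_b\zeta=1$, and $\partial_af^0_u$ is onto. Hence $(a,b)\mapsto(f^r_u(u_0;a,b),\zeta)$ is a submersion at $(a_0,b_0)$ when $r=0$. It has a nearby zero for each small $r$, and the cubic term stays nonzero by continuity. Thus $f$ has folds arbitrarily near the origin with $t=r^k\ne0$, contradicting (c).

It follows that
$$
\tilde f(u;a,b,t)=t^{-1}\big[f(u;ta,tb,t)-f(0;ta,tb,t)\big]
$$
is analytic. It inherits (a), (c) and (d), and the matrices in (b) are unchanged. Its matrix in (d) is $W(t)/t$, so its exponent is $q-1$. The induction hypothesis for $\tilde f$ gives (13) for $f$, with $\kappa$ increased by $l$.

*Case 3: $W(0)$ is singular and nonzero.* Write $u=(u',u'')$, with $u''$ in $\ker W(0)$ and $u'$ in its orthogonal complement. Solve $f_{u'}=0$ as $u'=\varphi(u'';a,b,t)$, and put $\tilde f=f(\varphi,u'';a,b,t)$. By (a), $\varphi(0;0,b,t)=0$. On the graph of $\varphi$,
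$$
\tilde f_{u''}=f_{u''},\qquad
\tilde f_{u''u''}=f_{u''u''}-f_{u''u'}f_{u'u'}^{-1}f_{u'u''}. \tag{14}
$$

This gives (a) and (d) for $\tilde f$. Since $f_{u'u''}(0)=0$, we have $\tilde f_{u''a}(0)=f_{u''a}(0)$ and $\tilde f_{u''u''b}(0)=f_{u''u''b}(0)$, which gives (b). At critical points, $e\mapsto(\varphi_{u''}e,e)$ identifies the kernels of the two Hessians and preserves the cubic term. This gives (c).

The block inversion formula shows that $\tilde f$ has the same exponent $q$. It has fewer variables, so induction provides a germ $\tilde U$. Set $U=(\varphi(\tilde U;t^qa,0,t),\tilde U)$. By (14), the two Hessian determinants differ by the nonvanishing analytic factor $\det f_{u'u'}$. This proves (13). ∎

**Proof of the estimates.** Define
$$
\Phi(H,T)=R^{-2}\sum_j\Big(\sum_i\frac{T_{iij}}{h_ih_j}\Big)^2+R^{-4}\sum_{i,j,k}\Big(\frac{T_{ijk}}{h_ih_jh_k}\Big)^2 .
$$
We must bound $\Phi$. It is bounded for $|v|\le\rho/2$, and it is unchanged when $H$ and $T$ are multiplied by the same scalar. It therefore suffices to bound $\Phi(\lambda I-A_\nu,T_\nu)$ for unit normals $\nu$ and $0\le\lambda\le2/\rho$.

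By Theorem 2.1, $\mathcal M$ is analytic. Both sums are contractions of $T$ with $H^{-1}$. We can thus write $\Phi=P/Q$, with $P,Q\ge0$ analytic in $(x,\nu,\lambda)$ and $Q>0$ exactly where $\lambda I-A_\nu$ is invertible.

We use the curve selection lemma [15]: a point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for small $t>0$. Suppose $\Phi$ is unbounded. By compactness, the set
$$
\{(x,\nu,\lambda,\varepsilon):0\le\lambda\le2/\rho,\ 0<Q<\varepsilon P\}
$$
has a limit point with $\varepsilon=0$. Hence $\Phi\to\infty$ along an analytic arc $(x(t),\nu(t),\lambda(t))$ as $t\downarrow0$.

Choose an analytic orthonormal tangent frame along the arc. Parametrize $\mathcal M$ as a graph $x(t)+\phi_t(u)$ over the tangent space, with $u$ the coordinates in this frame. Put
$$
f(u;a,b,t)=\tfrac12(\lambda(t)+b)|\phi_t(u)|^2-\nu(t)\cdot\phi_t(u)-a\cdot u.
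$$
We have $|\phi_t(u)|^2=|u|^2+O(|u|^4)$ and
$$
\nu\cdot\phi_t(u)=\tfrac12\langle A_\nu u,u\rangle+\tfrac16T_\nu(u,u,u)+O(|u|^4).
$$
So (a), (b) and (d) hold, with $W=\lambda I-A_\nu$ and $f_{uuu}(0;0,0,t)=-T_\nu$.

To check (c), note that $f$ is, up to a constant, the restriction to $\mathcal M$ of a function $\frac\beta2|x|^2-y\cdot x$. At a critical point $x'$, the vector $\nu'=y-\beta x'$ is normal. The Hessian there is $\beta I-A_{\nu'}$, and the cubic term on its kernel is $-T_{\nu'}$. Condition (D) excludes folds.

Now differentiate (13) in $a$ at $a=0$. For $t\neq0$ we obtain $U_a=t^qW^{-1}$ and
$$
U_{aa}=t^{2q}\,W^{-1}T_\nu(W^{-1}\cdot,W^{-1}\cdot,\cdot),\qquad
\partial_{a_j}\log|Z|=-t^q\operatorname{tr}\big(W^{-1}T_\nu(W^{-1}e_j,\cdot,\cdot)\big).
$$
The left sides stay bounded as $t\to0$, and $\|W^{-1}\|\asymp|t|^{-q}$. Thus $\Phi$ stays bounded along the arc, a contradiction. ∎

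## C Proof of Theorem 4.1

**Preparation.** Let $\pi$ be the nearest-point projection. Let $V(y)$ be $y-\pi(y)$ multiplied by a smooth cutoff with values in $[0,1]$, equal to $1$ near $\mathcal M$ and supported within the reach. Then $|V|\le\operatorname{dist}(\cdot,\mathcal M)$, and $\operatorname{div}V$ is Lipschitz and equals $m$ on $\mathcal M$. Testing (3) with multiples of $V$ gives
$$
\mathcal E(\sigma,c)\ge\frac{(m-C(c+\sigma))_+^2}{mc^2+n\sigma^2}. \tag{15}
$$

Take $z_0,r_1,r_2$ as in Appendix A. Fix $s>0$ such that
$$
\omega:=\frac{r_1^2+4(r_1^2-r_2^2)}{s^2\rho^2}<1.
$$
Since $e^{-\rho^2/2c_\sigma^2}=\sigma^{2-\theta}$, uniformly for $sc_\sigma\le c\le c_0$ we have
$$
K_-\ge\sigma^{(2-\theta)r_1^2/(s\rho)^2+o(1)},\qquad
K_+/K_-\le\sigma^{-(2-\theta)(r_1^2-r_2^2)/(s\rho)^2-o(1)}.
$$
For small $\sigma$, it follows that $K_-\ge\sigma^{2-\theta}$ and $(K_+/K_-)^2\le\sigma^{-3/4}$. So (12) applies and gives
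$$
\inf_{sc_\sigma\le c\le c_0}\mathcal E(\sigma,c)\ge\sigma^{-(2-\theta)(1-\omega)+o(1)}. \tag{16}
$$
The right side grows polynomially. Using (15) for $c\le sc_\sigma$, we conclude that
$$
\inf_{0<c\le c_0}\mathcal E(\sigma,c)\ge(1-o(1))\frac{m}{s^2c_\sigma^2}. \tag{17}
$$

**Proof of the first claim.** If $c\le s'c_\sigma$ with $s'<1$ fixed, then (1) with $r=s'\rho$ gives $\sqrt{\mathcal E}\le\sqrt m/c+C$. With (15), this yields $\mathcal E\sim m/c^2$ when $\sigma/c\to0$. Letting $s'\uparrow1$ gives
$$
\inf_{0<c\le c_0}\mathcal E(\sigma,c)\le(1+o(1))\,m/c_\sigma^2. \tag{18}
$$
For the lower bound of the same order, use (17) with $r_2=0$ and $s$ large.

**Proof of the second claim.** We first show that
$$
\operatorname{dist}(x+v,\mathcal M)=|v|\qquad\text{for all normal vectors with }|v|\le\rho. \tag{19}
$$
In the non-taut case, every fold vector has length at least $\rho$. The hypothesis therefore gives $\tau=\rho$, and (19) follows.

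In the taut case, if $|v|<\rho$, then $x$ is a nondegenerate local minimum of the squared distance from $x+v$. When this function is Morse, it has only one local minimum, so $x$ is the nearest point. Such $(x,v)$ are dense in $\{|v|<\rho\}$, by Sard's theorem and because $F$ is a local diffeomorphism there. Continuity gives (19).

We can choose $z_0$ with $|v_0|$ arbitrarily close to $\rho$. This follows from the hypothesis in the non-taut case, and from the density of $\mathcal G$ in the taut case. By (19), $\operatorname{dist}(F(z_0),\mathcal M)\ge2\rho-|v_0|$. So $r_1$ and $r_2$ can both be taken arbitrarily close to $\rho$, and $\omega$ arbitrarily close to $s^{-2}$.

For $s>1$, (16) now gives the lower bound on $\mathcal E(\sigma,sc_\sigma)$. The upper bound follows from (1) as $r\uparrow\rho$. Finally, (17) holds for every $s>1$, which with (18) gives the asymptotics of the infimum. ∎

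## D Proof of Proposition 5.1

**Upper bound.** By (4), we may treat each face $\Delta$ separately. Its contribution to $p_{\sigma,c}$ is the product of a normal Gaussian of variance $c^2+\sigma^2$ and the planar smoothing of $p_0\mathbf 1_\Delta$. The normal factor contributes at most $(c^2+\sigma^2)^{-1}$.

For the planar factor, choose a smooth $\chi$ with values in $[0,1]$, supported inside $\Delta$, equal to $1$ at distance at least $\sigma$ from the boundary, and with $|\nabla\chi|\le C/\sigma$. Then $\mathcal I(\chi^2p_0)\le C/\sigma$. The remainder has mass $O(\sigma)$, so by (4) it also contributes at most $C/\sigma$.

**Lower bound.** Put $s=c+\sigma$. Let $U$ be the cylinder of half-height $s$ over a fixed disc inside a face. Its mass is bounded below. Translate it by $Ls$ along the normal. If $Ls$ is small, the translate is at distance at least $(L-1)s$ from $\mathcal M$, so its mass is at most $3/(L-1)^2$. Take $L$ large and then $c_0$ small. By (5), $\mathcal E\ge C^{-1}s^{-2}$. This settles the case $c\le\sqrt\sigma$.

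Now let $c\ge\sqrt\sigma$. Choose an edge whose two faces are not coplanar, and place it on the $y_3$-axis. Choose the other coordinates so that the first face lies in $\{y_1\le0,\ y_2=0\}$ and the second leaves the edge in the direction $(\cos\vartheta,-\sin\vartheta,0)$, with $0<\vartheta<\pi$. For a fixed compact interval $\Lambda$ interior to the edge, put
$$
U=(-\sigma,0)\times(c,2c)\times\Lambda,\qquad h=((L+1)\sigma,0,0).
$$
The first face gives $p_{\sigma,c}(U)\ge a_0\sigma$ for a constant $a_0>0$. The mass of $U+h$ has three sources.

- The first face contributes at most $C\sigma e^{-L^2/2}$.
- The normal lines of the second face stay at distance at least $c\sin\vartheta-(L+1)\sigma\ge\frac12\sqrt\sigma\sin\vartheta$ from $U+h$, for small $\sigma$. This face contributes $o(\sigma)$.
- For small $c_0$, every other face is at distance at least a fixed $\delta>0$ from $U+h$. Its density there is at most $Cc^{-1}e^{-\delta^2/16c^2}$, so it contributes at most $C\sigma e^{-\delta^2/16c^2}$.

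Taking $L$ large and then $c_0$ small gives $p_{\sigma,c}(U+h)\le a_0\sigma/4$. By (5), $\mathcal E\ge C^{-1}\sigma^{-1}$. ∎
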